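# Globally Optimal Fair Uplink Power Control, Beamforming and Bandwidth Allocation for a Fixed Total Number of Receive Antennas

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper studies utility maximization over transmit powers, receive beamformers and bandwidths in an uplink with $M$ users and $N$ base stations of $K$ antennas each. Lan, Hande and Chiang formulated this non-convex problem and proved global optimality for one base station and two users, with fixed bandwidths and sufficiently small power limits. We obtain global optimality for any number of users, any power limits and variable bandwidths. We assume that the set of users heard by a receiver depends only on its base station.**

**For weighted $\alpha$-fair utilities with fixed rational $\alpha\ge1$, a centralized deterministic algorithm comes within $\epsilon$ of the global optimum in time $L^{O(NK^2)}$, where $L$ is the input length plus $\log(1/\epsilon)$. The problem is therefore solvable in polynomial time whenever $NK$ is fixed. A second algorithm attains any fixed relative accuracy in time $f(N,K)L^{O(NK)}$. Under the Exponential Time Hypothesis, the order of this last exponent is optimal for $N\ge3$ and $K\ge2$, already for unweighted proportional fairness.**

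## I. Introduction

### A. Overview and Related Work

The QoS of an uplink user depends on its transmit power, its share of the spectrum and the beamformer that receives it. Lan, Hande and Chiang [1] combined these choices into one utility maximization and proposed distributed ascent algorithms for finding stationary points. Their optimality theorem for variable beamformers [1, Theorem 2] covers one base station (BS) and two users, under an upper bound on the power limits. They left global optimality in general open. This paper determines a broad regime in which the global optimum can be computed in polynomial time.

Several neighboring problems are well understood. With fixed receivers, fair utility maximization is convex in logarithmic variables and has a distributed solution [2]. With variable receivers, max-min fairness is solvable in polynomial time [3], even together with BS association [4]. For sums of utilities, [5] gives a convergent alternating method and notes that it is unknown which utilities allow a convex formulation. Conditions for convex SIR and rate regions are given in [6], and [7] optimizes under such conditions. For transmit beamforming in interference channels, proportional fairness is NP-hard [8].

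When convexity fails, the established global methods are monotonic optimization and branch-and-bound [9], [10]. They search a space with one coordinate per user, and their worst-case bounds are exponential in $M$. We know of no earlier global method for the problem of [1] that is polynomial in $M$ at all power limits, even for one BS with two antennas.

Our approach is to search over the receive covariance matrices, whose dimension does not depend on $M$. At most $4K$ users per cell need individual treatment. Every other user's optimal power and bandwidth are determined by the covariances and by $O(NK^2)$ prices.

Several ingredients come from earlier work. The trace bound in Lemma 1 is familiar from Tse and Hanly [11]. A distinction between strong and weak users appears for single-antenna CDMA in [12]. Our interference prices are a matrix form of the spillage in [1], [2]. Enumerating a few aggregate quantities is a standard route to approximation schemes for low-rank problems [13]. We also use spectral sparsification [14] and real algebraic geometry in fixed dimension [15].

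### B. Summary of Results, Organization, and Notation

In the model of Section II, we prove the following.

- An explicit list of beamforming matrices, of polynomial size when $N$ and $K$ are fixed, attains every achievable SIR vector to within a factor $1-\epsilon$. For utilities concave in the logarithm of the QoS, it remains to solve one convex program per list entry (Algorithm 1 and Theorem 1 in Section III).
- For weighted $\alpha$-fair utilities with fixed rational $\alpha\ge1$ and fixed $NK$, the joint problem is solved globally in time polynomial in the input length and $\log(1/\epsilon)$. This is the main result (Algorithm 2 and Theorem 2 in Section IV).
- For $N\ge3$ and $K\ge2$, approximation within a factor of two is NP-hard if either parameter is unbounded. Under the Exponential Time Hypothesis (ETH), the exponent $O(NK)$ of Algorithm 1 cannot be replaced by $o(NK)$ (Theorem 3 in Section V).

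Unlike the algorithms of [1], ours are centralized. They establish complexity bounds, and we make no claim about their practical speed.

Bold letters denote vectors and matrices, $(\cdot)^H$ is the conjugate transpose, and $\preceq$ is the semidefinite order. To *clip* a number to an interval is to replace it by the nearest point of that interval. Constants in $O(\cdot)$ depend at most on $\alpha$.

## II. System Model and Problem Formulation

### A. System Model

There are $M$ single-antenna users and $N$ BSs with $K$ antennas each. User $i$ is served by BS $\sigma_i$ and has power $p_i\in[0,P_i]$, where $P_i>0$. The channel from user $j$ to BS $n$ is $\mathbf h_{nj}\in\mathbb C^K$, and $\mathbf h_i=\mathbf h_{\sigma_i i}\ne\mathbf 0$. The noise variance and the bandwidth of each BS are normalized to one.

BS $n$ hears a set $A_n$ of users, and the interferers of user $i$ are $C_i=A_{\sigma_i}\setminus\{i\}$. The sets $C_i$ are arbitrary in [1], so this is a restriction. It includes the two standard cases:

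- *full cross-talk*, where $A_n$ contains all users;
- *orthogonal cells*, where $A_n$ consists of the users of the other cells.

Put $\chi_i=1$ if $i\in A_{\sigma_i}$, and $\chi_i=0$ otherwise. With beamformers $\mathbf W=\{\mathbf w_i\}$ and bandwidths $b_i$, the SIR and QoS are

$$
\gamma_i(\mathbf p,\mathbf W)=\frac{p_i|\mathbf w_i^H\mathbf h_i|^2}{\|\mathbf w_i\|^2+\sum_{j\in C_i}p_j|\mathbf w_i^H\mathbf h_{\sigma_ij}|^2},\qquad
\beta_i=\beta(\gamma_i,b_i)=b_i\ln\Big(1+\frac{\gamma_i}{b_i}\Big). \tag{1}
$$

The function $\beta$ is increasing in both arguments and homogeneous of degree one, with $\beta(\gamma,0)=0$. For $\theta=\gamma/b$ we write

$$
\ell=\ln(1+\theta),\qquad t=\frac{\theta}{1+\theta},\qquad \psi=\ell-t=\frac{\partial\beta}{\partial b}.
$$

We have $(1+\theta)\psi=\int_0^\theta\ln(1+x)\,dx$, and the integrand is increasing and concave. Hence

$$
t\ell/2\le\psi\le t\ell. \tag{2}
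$$

### B. SIR under Optimal Beamforming

Define

$$
\mathbf R_n=\mathbf I+\sum_{j\in A_n}p_j\mathbf h_{nj}\mathbf h_{nj}^H,\qquad
g_i=\mathbf h_i^H\mathbf R_{\sigma_i}^{-1}\mathbf h_i,\qquad
\Lambda=2+\sum_{n,j}P_j\|\mathbf h_{nj}\|^2.
$$

Then $\mathbf I\preceq\mathbf R_n\preceq\Lambda\mathbf I$. By the Cauchy–Schwarz inequality and the matrix inversion lemma, the MMSE filter $\mathbf w_i=\mathbf R_{\sigma_i}^{-1}\mathbf h_i$ maximizes the SIR, and the maximum is

$$
\gamma_i(\mathbf p)=p_i\mathbf h_i^H(\mathbf R_{\sigma_i}-\chi_ip_i\mathbf h_i\mathbf h_i^H)^{-1}\mathbf h_i=\frac{p_ig_i}{1-\chi_ip_ig_i}. \tag{3}
$$

Call user $i$ *strong* at $\mathbf p$ if $\chi_i=1$ and $\gamma_i(\mathbf p)>1/3$. Call it *regular* otherwise.

*Lemma 1:* At any $\mathbf p$, each BS serves fewer than $4K$ strong users.

*Proof:* A strong user has $p_ig_i>1/4$. The sum of $p_ig_i$ over the strong users of BS $n$ is at most $\operatorname{tr}(\mathbf R_n^{-1}(\mathbf R_n-\mathbf I))<K$. ■

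### C. Optimization Problem Formulation

We keep the problem names of [1]. **Problem OVERALL** is

$$
\begin{aligned}
\text{maximize}\quad&\textstyle\sum_iU_i\big(\beta(\gamma_i(\mathbf p,\mathbf W),b_i)\big)\\
\text{subject to}\quad&\textstyle\sum_{i:\sigma_i=n}b_i=1\ \text{ for every nonempty cell }n,\\
&b_i\ge0,\quad 0\le p_i\le P_i,\\
\text{variables}\quad&\mathbf p,\mathbf W,\mathbf b.
\end{aligned} \tag{4}
$$

**Problem B** is (4) with a given positive $\mathbf b$. **Problem C** is (4) with a given $\mathbf W$.

By *$\alpha$-fair utilities* we mean $U_i=c_iu_\alpha$, where $c_i>0$, $\alpha\ge1$ is a fixed rational, $u_1(x)=\ln x$, and $u_\alpha(x)=x^{1-\alpha}/(1-\alpha)$ for $\alpha>1$. Write

$$
F(\mathbf p,\mathbf b)=\sum_ic_iu_\alpha\big(\beta(\gamma_i(\mathbf p),b_i)\big).
$$

This function is upper semicontinuous on a compact set, so it attains its maximum $F^*$. The *mean QoS* is $u_\alpha^{-1}\big(\sum_ic_iu_\alpha(\beta_i)/\sum_ic_i\big)$, which is homogeneous of degree one in the QoS vector.

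In statements about running time, all data have rational real and imaginary parts, and time is counted in bit operations. We let $L$ be the length of the data plus $\lceil\log_2(1/\epsilon)\rceil$, where $\epsilon\in(0,1/2]$ is the requested accuracy.

*Lemma 2:* For $\alpha$-fair utilities there is $D=2^{O(L)}$ such that $P_i,p_i,b_i,g_i,\gamma_i,\beta_i\in[1/D,D]$ at every optimum of Problem OVERALL or Problem B.

*Proof:* The upper bounds, and the lower bounds on $P_i$ and $g_i$, are immediate. Since $\beta_i\le\gamma_i\le p_i\|\mathbf h_i\|^2$ and $\beta_i\le\sqrt{b_i\gamma_i}$, it suffices to bound $\beta_i$ from below.

Let $\bar{\mathbf b}$ be the equal split in each cell, or the given vector in Problem B. Put $\beta_0=\min_j\beta(P_j\|\mathbf h_j\|^2/\Lambda,\bar b_j)\ge2^{-O(L)}$. At $(\mathbf P,\bar{\mathbf b})$ every QoS is at least $\beta_0$. For $\alpha>1$, optimality gives $c_i\beta_i^{1-\alpha}\le\beta_0^{1-\alpha}\sum_jc_j$, which suffices.

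For $\alpha=1$, compare the optimum with $(1-\delta)(\mathbf p,\mathbf b)+\delta(\mathbf P,\bar{\mathbf b})$, where $\delta=c_i/(2\Lambda\sum_jc_j)$. Each interference-plus-noise covariance grows by a factor of at most $1+\delta\Lambda$. The new QoS values therefore satisfy $\beta_j'\ge\frac{1-\delta}{1+\delta\Lambda}\beta_j$, and also $\beta_i'\ge\delta\beta_0$. Optimality gives

$$
c_i\ln\frac{\delta\beta_0}{\beta_i}\le\Big(\sum_jc_j\Big)\ln\frac{1+\delta\Lambda}{1-\delta}\le c_i,
$$

so $\beta_i\ge\delta\beta_0/e$. ■

Local optimality is not sufficient once the power condition of [1, Theorem 2] is dropped. Take one BS with full cross-talk, two unit channels with $|\mathbf h_1^H\mathbf h_2|^2=0.99$, and the objective $2\ln\gamma_1+\ln\gamma_2$. By (3), this is an increasing function of $p_1$ plus $\ln f(p_2)$, where

$$
f(x)=x(1+x/100)^2/(1+x)^2.
$$

Since $f(0)=0$, $f(1)>1/4$ and $f(100)<0.04$, the function $f$ has a local maximum in $(0,100)$, where $f\le1$. But $f(P_2)\ge10^{-4}P_2$. The loss at this local maximum is thus unbounded as $P_2$ grows.

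## III. Optimization over a Finite Set of Beamformers

Suppose that each $U_i(e^x)$ is increasing and concave, as for $\alpha$-fair utilities. Then Problem C is convex in $(\ln\mathbf p,\ln\mathbf b)$ after the bandwidth constraints are relaxed to inequalities (compare [1, Section V]). Indeed, $\ln\gamma_i$ is a linear function minus a log-sum-exp function of $\ln\mathbf p$. Also $\ln\beta=\ln b+\ln\ell$, and $\ln\ell$ is increasing and concave in $\ln\theta=\ln\gamma-\ln b$. Its derivative $t/\ell$ has logarithmic derivative $\psi/\ell-t$, which is nonpositive by (2).

It is therefore enough to find a short list that contains nearly optimal beamformers.

*Algorithm 1* (**Covariance Enumeration**):

- Parameters: accuracy $\epsilon$, and $\delta=\epsilon/3$.
- Initialize: for each BS $n$, list the matrices $\hat{\mathbf R}_n$ produced by all choices in steps 1) to 3).

1) Choose at most $18K$ users $j\in A_n$ with $\mathbf h_{nj}\ne\mathbf 0$, and for each a power of two $q_j\in[1/(36K),8\Lambda]$. Put $\mathbf Q_0=\mathbf I+\sum_jq_j\mathbf h_{nj}\mathbf h_{nj}^H/\|\mathbf h_{nj}\|^2$. Round the pivots of its $LDL^H$ factorization up to powers of four. This gives a rational $\mathbf Z$ with $\mathbf Q_0\preceq\mathbf Z\mathbf Z^H\preceq4\mathbf Q_0$.
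2) Choose a positive definite $\mathbf Y$ whose entries have real and imaginary parts in $[-2,2]\cap\frac{\delta}{64K}\mathbb Z$.
3) Choose fewer than $4K$ users $j$ served by BS $n$, and for each a value $\hat p_j$ such that $\hat p_j\|\mathbf h_j\|^2\in[1/3,2\Lambda]$ is a power of $1+\delta$. Put $\hat{\mathbf R}_n=\mathbf Z\mathbf Y\mathbf Z^H+\sum_j\hat p_j\mathbf h_j\mathbf h_j^H$.
4) For every tuple $(\hat{\mathbf R}_1,\dots,\hat{\mathbf R}_N)$, add the beamformers $\mathbf w_i=\hat{\mathbf R}_{\sigma_i}^{-1}\mathbf h_i$ to a list $\mathcal W$.
5) Solve Problem C for each $\mathbf W\in\mathcal W$, and return the best solution.

*Theorem 1:* (**Approximation**)

(a) We have $|\mathcal W|\le(M\log_2\Lambda)^{22NK}(K/\epsilon)^{O(NK^2)}$. For every feasible $\mathbf p$, some $\mathbf W\in\mathcal W$ satisfies $\gamma_i(\mathbf p,\mathbf W)\ge(1-\epsilon)\gamma_i(\mathbf p)$ for all $i$.

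(b) If each $U_i(e^x)$ is increasing and concave, the best of the convex programs in step 5) has value at least $\sum_iU_i((1-\epsilon)\beta_i)$ for every achievable QoS vector $\boldsymbol\beta$.

(c) For $\alpha$-fair utilities, a mean QoS of at least $1-2\epsilon$ times the optimum is obtained in time $(K/\epsilon)^{O(NK^2)}L^{O(NK)}$.

*Proof:* Steps 1), 2) and 3) have at most $O(M\log(K\Lambda))^{18K}$, $O(K/\epsilon)^{K^2}$ and $O(M\epsilon^{-1}\log\Lambda)^{4K}$ choices per BS. This gives the size bound.

We use the following case of the theorem of Batson, Spielman and Srivastava [14]. For vectors $\mathbf v_j\in\mathbb R^k$ there are weights $s_j\ge0$, at most $9k$ of them nonzero, such that

$$
\textstyle\sum_j\mathbf v_j\mathbf v_j^T\preceq\sum_js_j\mathbf v_j\mathbf v_j^T\preceq4\sum_j\mathbf v_j\mathbf v_j^T.
$$

The same holds in $\mathbb C^K$ with $18K$ nonzero weights. To see this, represent $\mathbf h\mathbf h^H$ on $\mathbb R^{2K}$ as $\mathbf v\mathbf v^T+(\mathbf J\mathbf v)(\mathbf J\mathbf v)^T$, where $\mathbf J$ is multiplication by the imaginary unit. Sparsify the real terms, and average the result with its conjugate by $\mathbf J$.

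Fix $\mathbf p$ and a BS $n$. Let $\mathbf Q$ be $\mathbf R_n$ with the terms of the strong users of that BS removed. Sparsify $\mathbf Q-\mathbf I$. For each retained user, let $q_j$ be the least power of two that is at least $\max\{s_jp_j\|\mathbf h_{nj}\|^2,1/(36K)\}$. Then $q_j\le8\Lambda$, and

$$
\mathbf Q\preceq\mathbf Q_0\preceq2\mathbf I+8(\mathbf Q-\mathbf I)\preceq8\mathbf Q.
$$

Thus $\mathbf I/32\preceq\mathbf Z^{-1}\mathbf Q\mathbf Z^{-H}\preceq\mathbf I$. Round this matrix to the grid of step 2) to obtain $\mathbf Y$. The error has norm at most $\delta/64$, so

$$
(1-\delta)\mathbf Q\preceq\mathbf Z\mathbf Y\mathbf Z^H\preceq(1+\delta)\mathbf Q.
$$

A strong user has $1/3<p_j\|\mathbf h_j\|^2\le\Lambda$. By Lemma 1, step 3) can therefore select exactly the strong users, with $p_j\le\hat p_j\le(1+\delta)p_j$.

Whenever $(1-\delta)\mathbf X\preceq\hat{\mathbf X}\preceq(1+\delta)\mathbf X$ and $\mathbf w$ is a nonzero multiple of $\hat{\mathbf X}^{-1}\mathbf h$, we have

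$$
\frac{|\mathbf w^H\mathbf h|^2}{\mathbf w^H\mathbf X\mathbf w}\ge(1-\delta)\mathbf h^H\hat{\mathbf X}^{-1}\mathbf h\ge(1-2\delta)\mathbf h^H\mathbf X^{-1}\mathbf h. \tag{5}
$$

For a user with $\chi_i=0$, apply (5) to $\mathbf R_n$ and $\hat{\mathbf R}_n$. For a strong user, apply it to $\mathbf R_n-p_i\mathbf h_i\mathbf h_i^H$ and $\hat{\mathbf R}_n-\hat p_i\mathbf h_i\mathbf h_i^H$. Removing this term changes $\hat{\mathbf R}_n^{-1}\mathbf h_i$ only by a scalar. In both cases the SIR is at least $(1-2\delta)\gamma_i$, where $\gamma_i=\gamma_i(\mathbf p)$.

The remaining users have $\chi_i=1$ and $\gamma_i\le1/3$. Their SIR is $\mu/(1-\mu)$, where $\mu=p_i|\mathbf w_i^H\mathbf h_i|^2/(\mathbf w_i^H\mathbf R_n\mathbf w_i)$. By (5), $\mu\ge(1-2\delta)\gamma_i/(1+\gamma_i)$. Hence

$$
\gamma_i(\mathbf p,\mathbf W)\ge\frac{(1-2\delta)\gamma_i}{1+2\delta\gamma_i}\ge(1-3\delta)\gamma_i.
$$

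This proves (a). Part (b) follows from $\beta((1-\epsilon)\gamma,b)\ge(1-\epsilon)\beta(\gamma,b)$.

For (c), Lemma 2 lets us restrict the logarithmic variables to a box of side $O(L)$ that contains an optimum of (4). On this box, the ellipsoid method [16] solves each convex program to the required accuracy in time polynomial in $L/\epsilon$. ■

The list $\mathcal W$ does not depend on the utilities or the bandwidths. It therefore also reduces Problem B to convex programs for all increasing utilities concave in $\ln\gamma_i$, which is the concavity assumption of [1].

## IV. Joint Optimization in Polynomial Time

The cost of Algorithm 1 grows as a power of $1/\epsilon$. For $\alpha$-fair utilities, we now reduce this to a power of $\log(1/\epsilon)$. The first step is to describe the optimum by $O(NK^2)$ numbers.

Fix a maximizer of $F$. All its powers and bandwidths are positive by Lemma 2. Stationarity in $\mathbf b$ gives prices $\lambda_n>0$ such that

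$$
\beta_i^{-\alpha}\psi(\theta_i)=\nu_i,\qquad\text{where }\nu_i=\lambda_{\sigma_i}/c_i. \tag{6}
$$

By (2), we may enlarge $D=2^{O(L)}$ so that also $\nu_i\in[1/D,D]$ and $D>3$.

By (3), the derivative of the $i$th term of $F$ with respect to the product $p_ig_i$ is

$$
\omega_i=c_i\beta_i^{-\alpha}(1+\chi_i\gamma_i)^2/(1+\theta_i).
$$

Define

$$
\boldsymbol\Omega_n=\sum_{i:\sigma_i=n}\omega_ip_i\mathbf R_n^{-1}\mathbf h_i\mathbf h_i^H\mathbf R_n^{-1},\qquad
r_j=\sum_{n:\,j\in A_n}\mathbf h_{nj}^H\boldsymbol\Omega_n\mathbf h_{nj}. \tag{7}
$$

Differentiating $\mathbf R_n^{-1}$ gives $\partial F/\partial p_j=\omega_jg_j-r_j$. With (6), the first-order condition in $p_i$ becomes

$$
\frac{(1+\chi_i\gamma_i)^2}{(1+\theta_i)\psi(\theta_i)}\ge\rho_i,\qquad\text{where }\rho_i=\frac{r_i}{c_i\nu_ig_i}, \tag{8}
$$

with equality if $p_i<P_i$.

To solve (6) and (8), consider the following functions of $s=\ln\theta$:

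$$
f_1(s)=\ln((1+\theta)\psi),\qquad f_2(s)=\ln(\theta/\ell)+\alpha^{-1}\ln\psi.
$$

Their derivatives are $f_1'=t+t^2/\psi=t\ell/\psi$ and $f_2'=\psi/\ell+t^2/(\alpha\psi)$. By (2), we have $\psi/\ell\le t$ and $t^2/\psi\ge t/\ell$. Since $\psi/\ell+t/\ell=1$, it follows that

$$
1/\alpha\le f_2'\le f_1'\le2. \tag{9}
$$

Equation (6) reads $f_2(s)=\ln\gamma+\alpha^{-1}\ln\nu$. By (9), it determines a unique $\theta$ for all $\gamma,\nu>0$. With this $\theta$, put

$$
\mathcal B(\gamma,\nu)=\frac\gamma\theta,\qquad\Phi_\chi(\gamma,\nu)=\frac{(1+\chi\gamma)^2}{(1+\theta)\psi}.
$$

Then (9) gives

$$
\frac{\partial\ln\Phi_\chi}{\partial\ln\gamma}=\frac{2\chi\gamma}{1+\gamma}-\frac{f_1'}{f_2'}\le-\frac13\qquad\text{whenever }\chi\gamma\le\frac12. \tag{10}
$$

Let $I_0=[1/D,D]$ and $I_1=[1/D,1/3]$. Let $\mathcal G_\chi(\rho,\nu)$ be the unique solution $\gamma\in I_\chi$ of $\Phi_\chi(\gamma,\nu)=\rho$, when there is one. Otherwise let it be the upper endpoint of $I_\chi$ if $\Phi_\chi>\rho$ throughout, and the lower endpoint if $\Phi_\chi<\rho$ throughout.

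*Lemma 3:* At the optimum, every regular user satisfies

$$
p_i=\min\Big\{P_i,\frac{\tilde\gamma_i}{(1+\chi_i\tilde\gamma_i)g_i}\Big\},\qquad
b_i=\mathcal B\Big(\frac{p_ig_i}{1-\chi_ip_ig_i},\nu_i\Big), \tag{11}
$$

where $\tilde\gamma_i=\mathcal G_{\chi_i}(\rho_i,\nu_i)$.

*Proof:* We have $\gamma_i\in I_{\chi_i}$. By (8) and (10), $\tilde\gamma_i\ge\gamma_i$, with equality if $p_i<P_i$. The first formula follows from (3), and the second from (6). ■

We next replace the transcendental functions by piecewise polynomials. Put $\mathcal U(\gamma,b)=u_\alpha(\beta(\gamma,b))$. A *table* on a square consists of a grid with $O(L)$ rational breakpoints per axis and, for each grid cell, a polynomial of degree $O(L)$ with rational coefficients. The output of a table for $\mathcal G_\chi$ is always clipped to $I_\chi$.

*Lemma 4:* Let $D'$ be a power of two, with $D'\le2^{O(L)}$ and $\eta\ge2^{-O(L)}$. On $[1/D',D']^2$, each of $\mathcal B,\mathcal G_0,\mathcal G_1,\mathcal U$ is $2^{O(L)}$-Lipschitz. Each has a table with error at most $\eta$ that is computable in time $L^{O(1)}$.

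The proof is in Appendix A. We choose $D'\ge MD^2$ so that $[1/D',D']$ contains the range of $\Phi_\chi$ on $I_\chi\times[1/D,D]$, and also every $\gamma_i(\mathbf p)$ with $\mathbf p\in\prod_j[1/D,P_j]$. Clipping $\rho$ to $[1/D',D']$ then leaves $\mathcal G_\chi$ unchanged, and all table arguments below are in range.

*Algorithm 2* (**Global Optimization over Three Resources**):

- Parameters: accuracy $\epsilon$ and table error $\eta=2^{-\kappa L}$, for a sufficiently large constant $\kappa$.
- Initialize: compute the tables of Lemma 4.

For each set $\mathcal S$ with fewer than $4K$ users per cell, let $\mathbf z$ collect Hermitian matrices $\mathbf S_n,\boldsymbol\Omega_n$, real numbers $\lambda_n$, and real pairs $(p_i,b_i)_{i\in\mathcal S}$. Steps 1) to 4) define a function $\hat F_{\mathcal S}(\mathbf z)$.

1) Clip $g_i=\mathbf h_i^H\mathbf S_{\sigma_i}\mathbf h_i$ and $\nu_i=\lambda_{\sigma_i}/c_i$ to $[1/D,D]$. Compute $r_i$ by the second formula in (7), and clip $\rho_i=r_i/(c_i\nu_ig_i)$ to $[1/D',D']$.
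2) For $i\notin\mathcal S$, compute $(p_i,b_i)$ from (11), using the tables.
3) Clip every $p_i$ to $[1/D,P_i]$ and every $b_i$ to $[1/D,1]$. Rescale the bandwidths in each cell so that they sum to one.
4) Compute the true SIRs $\gamma_i(\mathbf p)$ of this power vector. Put $\hat F_{\mathcal S}(\mathbf z)=\sum_ic_i\hat{\mathcal U}(\gamma_i(\mathbf p),b_i)$, where $\hat{\mathcal U}$ is the table for $\mathcal U$.
5) Maximize $\hat F_{\mathcal S}(\mathbf z)$ over $\mathcal S$ and $\mathbf z$ to accuracy $\epsilon/8$, as described in the proof below. Return a rational approximation of the resulting $(\mathbf p,\mathbf b)$, together with its MMSE beamformers.

*Theorem 2:* (**Global Optimality in Polynomial Time**) Fix a rational $\alpha\ge1$. For weighted $\alpha$-fair utilities and arbitrary channels and power limits in the model of Section II, Algorithm 2 returns a feasible point of Problem OVERALL with utility at least $F^*-\epsilon$, in time $L^{O(NK^2)}$. Problem B can be solved to the same accuracy within the same time bound.

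*Proof:* We first show that maximizing $\hat F_{\mathcal S}$ is sufficient. For every $\mathbf z$, step 3) produces a feasible allocation, and

$$
|\hat F_{\mathcal S}(\mathbf z)-F(\mathbf p,\mathbf b)|\le\eta\sum_ic_i\le\epsilon/8. \tag{12}
$$

In particular, no consistency between $\mathbf z$ and this allocation needs to be imposed.

Now take $\mathcal S$ to be the set of strong users at an optimum, as Lemma 1 allows. Take $\mathbf z^*$ from that optimum, with $\mathbf S_n=\mathbf R_n^{-1}$. If the exact functions replaced the tables, steps 1) to 3) would reproduce the optimum, by Lemmas 2 and 3. The maps in steps 2) and 3) are $2^{O(L)}$-Lipschitz on the ranges used. The same holds for $F$ on $\prod_i[1/D,P_i]\times[1/(MD),1]^M$, because $|\partial\ln\gamma_i/\partial\ln p_j|\le1$. The tables therefore lose at most $2^{O(L)}\eta\le\epsilon/8$ in utility at $\mathbf z^*$. With (12), this gives

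$$
\sup_{\mathcal S,\mathbf z}\hat F_{\mathcal S}(\mathbf z)\ge F^*-\epsilon/4.
$$

By (12) again, any point within $\epsilon/8$ of this supremum gives an allocation with utility at least $F^*-\epsilon/2$.

We next implement step 5). There are at most $(M+1)^{4NK}$ sets $\mathcal S$, and $\mathbf z$ has real dimension

$$
d\le2NK^2+N+8NK\le11NK^2.
$$

We use the following result [15]. Given $m$ integer polynomials in $d$ variables, with degree at most $\Delta\ge2$ and coefficients of at most $\tau$ bits, one can list all sign vectors that they realize on $\mathbb R^d$ in time $(m\Delta\tau)^{O(d)}$.

Steps 1) to 4) consist of a constant number of rounds, since all users are processed in parallel. A round makes $L^{O(1)}$ comparisons, to clip, to take a minimum or to locate a grid cell. Given the outcomes, each new quantity is a ratio of integer polynomials in the earlier quantities, with a positive denominator. These polynomials have degree $L^{O(1)}$, and the absolute values of their coefficients sum to at most $2^{L^{O(1)}}$. For $\gamma_i(\mathbf p)$ this follows from (3) and Cramer's rule, which give polynomials of degree at most $K$ in $\mathbf p$.

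Substituting one round into the next and clearing denominators multiplies degrees and coefficient lengths by $L^{O(1)}$. Thus, once the earlier outcomes are fixed, every quantity is a ratio of polynomials in $\mathbf z$ with degree and coefficient length $L^{O(1)}$. These polynomials can be expanded in time $L^{O(d)}$, and the comparisons of the next round are polynomial sign tests.

Apply the sign enumeration round by round, retaining the sign vectors that extend the earlier outcomes. Each round multiplies the number of cases by $L^{O(d)}$. We obtain a partition of $\mathbb R^d$ into $L^{O(d)}$ regions. Each region is described by $L^{O(1)}$ sign conditions, and $\hat F_{\mathcal S}$ is a single rational function on it.

For a rational number $v$, one further sign enumeration decides whether a region contains a point with $\hat F_{\mathcal S}\ge v$. Since $|\hat F_{\mathcal S}|\le2^{O(L)}$, bisection takes $O(L)$ steps to find a set $\mathcal S$, a region and an attainable $v$ within $\epsilon/8$ of the supremum.

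Keep the condition $\hat F_{\mathcal S}\ge v$. Bisect in turn on each of the $2M$ clipped values in step 3), each time adding an inequality that keeps the system solvable. This locates all these values, for one common $\mathbf z$, to any prescribed accuracy $2^{-O(L)}$. Choose rational values in the resulting intervals and rescale the bandwidths exactly. By the Lipschitz bounds, the additional loss can be made at most $\epsilon/2$. The total time is $L^{O(d)}=L^{O(NK^2)}$.

For Problem B, omit the bandwidth variables and prices. Put $\rho_i=r_i/(c_ig_i)$, use $b_i$ in place of $\nu_i$ as the second argument of $\mathcal G_\chi$, and take

$$
\Phi_\chi(\gamma,b)=\beta(\gamma,b)^{-\alpha}(1+\chi\gamma)^2/(1+\theta).
$$

The first-order condition is again $\Phi_{\chi_i}\ge\rho_i$, with equality if $p_i<P_i$. The derivative in (10) becomes $2\chi\gamma/(1+\gamma)-\alpha t/\ell-t$. Since $t/\ell+t\ge1$ by (2), the bound in (10) still holds. The rest of the proof is unchanged. ■

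## V. Dependence on the Number of Antennas

The following result shows that the restriction on $NK$ cannot be removed unless $\mathrm P=\mathrm{NP}$. It also matches the exponent in Theorem 1(c).

*Theorem 3:* (**Lower Bound**) Consider Problem OVERALL with $U_i=\ln$ for all users, under either full cross-talk or orthogonal cells. Attaining at least half of the optimal mean QoS is NP-hard. Under ETH, it cannot be done in time $f(N,K)L^{o(NK)}$ for any computable $f$. Both statements remain true if $K\ge2$ is fixed and $N$ varies, or if $N\ge3$ is fixed and $K$ varies.

The proof encodes integers as interference levels. Choose some antennas outside BS 1, and give each chosen antenna $a$ a variable $x_a\in[0,X]$, where $X$ is a positive integer. Call $H(\mathbf x)$ *realizable* if it is a sum of functions of the following kinds:

- a concave function of $x_a$;
- a concave function of $x_a-x_{a'}$, with $a,a'$ at different BSs;
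- a convex function of $x_a-x_{a'}$, with $a\ne a'$ at the same BS.

Each summand must take integer values at the integers and be linear between consecutive integers. Such an $H$ is affine on each cell cut out by the hyperplanes $x_a\in\mathbb Z$ and $x_a-x_{a'}\in\mathbb Z$. These cells have integer vertices, so the maximum of $H$ is an integer and is attained at an integer point.

*Lemma 5:* Given a realizable $H$ and an integer $h$, one can construct an instance as in Theorem 3 for which any allocation with at least half of the optimal mean QoS decides whether $\max H\ge h$. The construction is polynomial in $N$, $K$, $X$, the number of summands and their largest absolute value.

The proof is in Appendix B.

*Proof of Theorem 3:* We reduce from $k$-Clique on a graph with vertices $1,\dots,V$. Take any $N\ge3$ and $K\ge2$ with $NK\ge12k$. Then $\lfloor(N-1)/2\rfloor\lfloor K/2\rfloor\ge k$. Split BSs $2,\dots,N$ into two nearly equal groups. Choose $k$ antennas in the first group. In the second group choose $k$ disjoint pairs of antennas, each pair within one BS.

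We use the standard device of labeling vertices by a Sidon set. Put $s_v=v+2Vv^2$. For $v\ne v'$, the difference $s_v-s_{v'}$ determines $(v,v')$: its residue modulo $2V$ gives $v-v'$, and the rest gives $v^2-v'^2$. Let $I_E$ be the indicator of the differences $s_v-s_{v'}$ over ordered pairs of adjacent vertices. Let $I_V$ be the indicator of the numbers $2s_v$.

Put $Y=s_V$ and $X=2Y$, and shift all variables to $[-Y,Y]$. Denote them by $\xi_i$ in the first group and by $(y_i,y_i')$ in the second. With $\Pi=4k^2Y^2$, define at integer points

$$
\begin{aligned}
H={}&\sum_{i\ne j}\big[I_E(\xi_i-y_j)-(\xi_i-y_j)^2-(\xi_i-y_j')^2\big]\\
&+\sum_i\big[I_V(y_i-y_i')+(k-1)(y_i-y_i')^2\big]\\
&-\Pi\sum_i\big[(\xi_i-y_i)^2+2y_i^2+2y_i'^2-(y_i-y_i')^2\big].
\end{aligned} \tag{13}
$$

The second differences of an indicator lie in $[-2,2]$. Hence $I_E(x)-x^2$ is concave on the integers, and $I_V(x)+(k-1+\Pi)x^2$ is convex there. Interpolating each one-variable function linearly makes $H$ realizable.

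The last bracket in (13) equals $(\xi_i-y_i)^2+(y_i+y_i')^2$. If it is nonzero for some $i$ at an integer point, then

$$
H\le k^2+4k(k-1)Y^2-\Pi<k^2.
$$

Otherwise $\xi_i=y_i=-y_i'$ for all $i$. The quadratic terms then cancel, leaving

$$
H=\sum_{i\ne j}I_E(y_i-y_j)+\sum_iI_V(2y_i).
$$

This reaches $k^2$ exactly when the $y_i$ are the labels of a $k$-clique.

Lemma 5 now gives an instance of length $(VNK)^{O(1)}$. With either parameter fixed, the other can be chosen so that $NK=\Theta(k)$. The clique problem is NP-hard, and under ETH it has no algorithm running in time $f(k)V^{o(k)}$ [17]. Both claims follow. ■

## VI. Conclusion and Future Work

For $\alpha$-fair utilities with fixed rational $\alpha\ge1$, and interference sets determined by the serving BS, the joint uplink problem can be solved globally in polynomial time when the total number of receive antennas is fixed. No restriction on the number of users or their power limits is needed. At fixed relative accuracy the exponent of the input length is $O(NK)$. Under ETH this order is optimal for proportional fairness with $N\ge3$ and $K\ge2$.

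Three questions remain. When the running time must be polynomial in $\log(1/\epsilon)$, our bounds leave the exponent between the orders $NK$ and $NK^2$. The lower bound does not cover one or two cells. Finally, it would be useful to have a distributed version of Algorithm 1 in which each BS coordinates its covariance choice only with nearby cells.

## Appendix A: Proof of Lemma 4

We first obtain holomorphic extensions with a uniform radius. Regard $t$, $t/\ell$ and $t^2/\psi$ as functions of $s=\ln\theta$. They are holomorphic near every real $s$. As functions of $\theta$ they extend holomorphically to $\theta=0$, which controls them as $\operatorname{Re}s\to-\infty$. As $\operatorname{Re}s\to+\infty$ with $|\operatorname{Im}s|\le1$, we have $t\to1$ and $\ell=s+o(1)$. By compactness of the remaining range, all three are holomorphic and bounded on a strip about the real axis.

Consequently $\ln(1+e^s)$, $\ln\ell$, $f_1$ and $f_2$ extend to this strip with bounded first derivatives. By Cauchy's estimate, their second derivatives are bounded on a narrower strip. Since $f_2'\ge1/\alpha$ on the real line, the holomorphic inverse function theorem applies to $f_2$ with a radius depending only on $\alpha$.

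It follows that $\ln\beta$, $\ln\mathcal B$ and both versions of $\ln\Phi_\chi$, as functions of the logarithms of their arguments, are holomorphic within a fixed distance of every real point. Their first and second derivatives are bounded there. By (10) and the implicit function theorem, the same holds for the logarithm of the local solution $\gamma$ of $\Phi_\chi=\rho$, near any real solution with $\chi\gamma\le1/2$. These derivative bounds give the Lipschitz claims, since clipping preserves Lipschitz bounds.

In the original variables, each function to be approximated is therefore holomorphic and bounded by $B=2^{O(L)}$ on a polydisc $\{|x_k-x_k^0|\le rx_k^0,\ k=1,2\}$ about each relevant point $\mathbf x^0$. Here $r>0$ is a constant. Form the grid by dividing every dyadic interval in $[1/D',D']$ into a sufficiently large constant number of equal parts. In particular, we require that a cell with lower corner $\mathbf x^0$ has sides at most $rx_k^0/9$.

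The endpoint cases of $\mathcal G_\chi$ need separate treatment. Define $\mathcal G_\chi^+$ like $\mathcal G_\chi$, but with both endpoints of $I_\chi$ moved outward by a factor $3/2$. Inequality (10) holds on the larger interval, and $\mathcal G_\chi$ is $\mathcal G_\chi^+$ clipped to $I_\chi$. Make the grid fine enough that $\ln\mathcal G_\chi^+$ varies by less than $0.05$ on each cell. Evaluate it at a corner with error at most $0.05$.

- If the result is more than $0.2$ outside $\ln I_\chi$, then $\mathcal G_\chi$ is constant on the cell. We store that constant.
- Otherwise $\mathcal G_\chi^+$ stays in the interior of the larger interval, because $0.3<\ln(3/2)$. It then equals the holomorphic local solution on the cell, and we approximate that solution.

On each cell, interpolate at an equally spaced $m\times m$ array of nodes. By Cauchy's estimate, interpolation in one variable has error at most $B8^{-m}$. The one-variable interpolation operator has norm at most $2^m$. Thus the error in two variables is at most $B(1+2^m)8^{-m}$, and errors in the node values are amplified by at most $4^m$.

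It suffices to take $m=O(L)$ and to compute the node values to $O(L)$ bits. This takes polynomial time by bisection, since (9) and (10) bound the relevant slopes away from zero. There are $O(L^2)$ cells, which completes the proof. ■

## Appendix B: Proof of Lemma 5

A concave summand in a variable $x$ is an affine function plus a nonnegative integer combination of the functions $\min\{x,u\}$, with $u$ an integer. A convex summand has the same form with $\max\{x,u\}$. All coefficients are integers and are polynomially bounded. Moreover,

$$
\begin{aligned}
\min\{x_a-x_{a'},u\}&=\min\{x_a,x_{a'}+u\}-x_{a'},\\
\max\{x_{a'}-x_a,u\}&=\max\{-x_a,u-x_{a'}\}+x_{a'},
\end{aligned}
$$

and $x_a=\min\{x_a,X\}$. After subtracting a known integer from both $H$ and $h$, we can thus write $H=\sum_{i=1}^M\tau_i(\mathbf x)$. Here $M$ is polynomially bounded, repetitions are allowed, and each term has one of the four forms below, with $|u|\le X$.

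Put $T=(8(M+2))^{2M}$ and $\zeta=T^{-(X+1)/2}$. Since $T$ is a square, all data below are rational and have polynomial length. Create one user for each term. Here $\mathbf e_a$ is the unit vector of antenna $a$ at its own BS, and all unlisted channels are zero.

| Term $\tau_i$ | Serving BS | Direct channel | Cross channels | $P_i$ |
|---|---|---|---|---|
| $\min\{x_a,u\}$ | 1 | $\zeta\mathbf e_1$ | $\mathbf e_a$ | $T^u$ |
| $\min\{x_a,x_{a'}+u\}$, different BSs | 1 | $\zeta\mathbf e_1$ | $\mathbf e_a$ and $T^{-u/2}\mathbf e_{a'}$ | $T^{\min\{X,X+u\}}$ |
| $-x_a$ | BS of $a$ | $\zeta\mathbf e_a$ | none | $1$ |
| $\max\{-x_a,u-x_{a'}\}$, same BS | BS of $a$ | $\zeta(\mathbf e_a+T^{u/2}\mathbf e_{a'})$ | none | $1$ |

Each user delivers power at most $2/T\le1/M$ to its serving BS. Hence every SIR is at most $1/M$, and the covariance of the intra-cell interference is at most $\mathbf I$. The inter-cell covariance is diagonal, because a user reaches at most one antenna of any other BS. These facts hold in both interference models.

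For an upper bound, take any feasible allocation. Define $T^{x_a}$ as the maximum of $1$ and the powers received at antenna $a$ from the individual users of BS 1. The power limits ensure that $x_a\in[0,X]$. A user of BS 1 has $p_i\le T^{\tau_i(\mathbf x)}$. Every other user sees an interference-plus-noise covariance of at least $\operatorname{diag}(T^{x_a})$, where $x_a=0$ at unused antennas. Thus every user satisfies

$$
\beta_i\le\gamma_i\le2\zeta^2T^{\tau_i(\mathbf x)}.
$$

For a lower bound, take any $\mathbf x$ in the box. Give each user of BS 1 the feasible power $T^{\tau_i(\mathbf x)}$, and give all other users power one. Split the bandwidth equally in each cell and use MMSE receivers. The covariances are at most $(M+2)\operatorname{diag}(T^{x_a})$, and at most $2\mathbf I$ at BS 1. Since $\gamma_i\le1/M\le b_i$, we obtain

$$
\beta_i\ge\gamma_i/2\ge\zeta^2T^{\tau_i(\mathbf x)}/(2M+4).
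$$

The mean QoS is the geometric mean of the $\beta_i$. If $\max H\ge h$, its optimum is at least $\zeta^2T^{h/M}/(2M+4)$. If $\max H\le h-1$, its optimum is at most $2\zeta^2T^{(h-1)/M}$. The ratio of these bounds is $16(M+2)$. Evaluating the mean QoS of a half-optimal allocation to within a factor of two therefore distinguishes the two cases. ■
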